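\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\q}{\mathbf q}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\clip}{clip}

\title{Tight Small-Support Bounds for Data-Driven Games\\ with Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gangwani and Sinha showed that a game with $m$ players, $n$ actions each, $K$ payoff samples and coherent risk preferences has an $\epsilon$-equilibrium with supports of size $O(\epsilon^{-2}\ln(m(n+K)/\epsilon))$. We determine how the support size depends on the risk measure. To each risk envelope $U$ we attach a sampling width $w_\kappa(U)$. For every $U$, every $m\ge2$, large $n$ and $\kappa\le n^{1-\delta}$, the least regret attainable with supports of size $\kappa$, in the worst case over payoffs in $[0,1]$, is
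\[
\Theta_\delta\Big(w_\kappa(U)+\min\big\{1,\sqrt{\ln(mn)/\kappa}\big\}\Big).
\]
The upper bound needs none of these restrictions on $m,n,\kappa$. It gives supports of size $O(\epsilon^{-2}\ln(mn))$ for mean-semideviation and mean-deviation, and $O(\epsilon^{-2}\ln(mn/\alpha))$ for conditional value-at-risk (CVaR) at level $\alpha$, whatever the value of $K$. Under the PCP and exponential-time conjectures for PPAD, the exponent of the resulting algorithm for two-player CVaR games is optimal up to a power $1-o(1)$ when $\ln(1/\alpha)$ and $1/\epsilon$ scale as integer powers of $\ln n$. For a fixed law-invariant measure, supports of size $O_\epsilon(\ln(mn))$ suffice for all $\epsilon$ exactly when events of vanishing probability receive vanishing weight. For all other such measures, under the same conjectures, a small constant accuracy cannot be reached in time quasi-polynomial in $n$ and polynomial in $K$.
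\end{abstract}

\section{Introduction}

Players who know their payoffs only through data have reason to care about more than the sample average. Coherent risk measures~\cite{ADEH}, such as mean-semideviation (MSD), mean-deviation (MD) and conditional value-at-risk (CVaR), are a standard way to express this concern. Gangwani and Sinha~\cite{GS} brought them into finite games with $K$ payoff samples. They call these models coherent utility measure games (CUMGs), and their solutions distributionally robust equilibria (DREs). Their approximation scheme rests on a small-support theorem~\cite[Theorem~5]{GS}. With $m$ players and $n$ actions each, there is an $\epsilon$-DRE in which every strategy is uniform on a multiset of $\kappa$ actions, as soon as
\begin{equation}\label{eq:GS}
\kappa>\frac{72}{\epsilon^2}\ln\frac{24\,m(K+2n)}{\epsilon}.
\end{equation}

This bound is the same for all risk measures, and it grows with the amount of data. For two players and fixed $\epsilon$ it leads to a running time of $n^{O(\ln n)}K^{O(\ln n)}$. A risk-neutral player can average the samples first, so the term $\ln K$ is sometimes unnecessary. A player who maximizes the worst sample faces a zero-sum game with $K$ columns, so it is sometimes necessary~\cite{Alt}. This leaves open what happens between these extremes, and whether some other algorithm could avoid the factor $K^{O(\ln n)}$.

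We answer both questions through one quantity, the \emph{sampling width} $w_\kappa(U)$ of the risk envelope $U$. Our contributions are as follows.
\begin{enumerate}
\item Every CUMG has a $\kappa$-uniform profile with regret at most $w_\kappa(U)+\sqrt{2\ln(mn)/\kappa}$. This implies~\eqref{eq:GS}, and it removes $K$ from the support size and from the exponent of the running time for MSD, MD and CVaR.
\item The bound is tight up to a constant factor \emph{for each individual envelope}, provided that $m\ge2$, $n$ is large and $\kappa\le n^{1-\delta}$. No symmetry or law invariance is assumed. This is our main result.
\item Large width also makes equilibria hard to compute. Under the PCP and exponential-time conjectures for PPAD, the running time $n^{O(\epsilon^{-2}\ln(n/\alpha))}$ for two-player CVaR games has a nearly optimal exponent, in the regimes of Theorem~\ref{thm:cvar}. For arbitrary envelopes we give a corresponding non-uniform reduction.
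\item We characterize the law-invariant measures for which $K$ can be dropped from the support bound. Under the same conjectures, it cannot be dropped from the exponent of the running time for any other law-invariant measure.
\end{enumerate}
Table~\ref{tab:org} shows where each result appears.

\begin{table}[t]
\centering
\caption{Guide to the results.}\label{tab:org}
\begin{tabular}{p{0.13\linewidth}p{0.77\linewidth}}
\toprule
\textbf{Section}&\textbf{Results}\\
\midrule
Section~\ref{sec:width}&Sampling width and its value for common measures (Proposition~\ref{prop:width}).\\
Section~\ref{sec:upper}&Small-support theorem (Theorem~\ref{thm:upper}); faster approximation scheme (Corollary~\ref{cor:alg}).\\
Section~\ref{sec:lower}&Matching lower bound for every envelope (Theorem~\ref{thm:lower}).\\
Section~\ref{sec:time}&Reduction for general envelopes (Theorem~\ref{thm:general}); conditional time bound for CVaR (Theorem~\ref{thm:cvar}); law-invariant dichotomy (Theorem~\ref{thm:dich}).\\
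Appendix&Remaining proofs.\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

\paragraph{Coherent utility measures}
There are $K$ samples $\xi_1,\dots,\xi_K$ with nominal distribution $\PP$. A random reward is a vector in $\R^K$, and an \emph{event} is a set of samples. A coherent utility measure has the form $\rho(X)=\min_{\q\in U}\langle\q,X\rangle$, where the \emph{risk envelope} $U$ is a nonempty compact convex subset of the simplex $\Delta_K$. For a loss vector $X$ and an event $E$ we write
\[
\sigma(X)=-\rho(-X)=\max_{\q\in U}\langle\q,X\rangle,\qquad \pi(E)=\sigma(\one_E)=\max_{\q\in U}\q(E).
\]
The function $\sigma$ is convex, positively homogeneous, monotone and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\sigma(X+t\one)=\sigma(X)+t$. Products and absolute values of vectors are taken coordinatewise. The symbol $\E^{\PP}$ averages over samples, whereas $\E$ and $\Pr$ refer to randomness introduced in our arguments.

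\begin{example}
The three measures studied in~\cite{GS} are
\begin{align*}
\rho_{\rm MSD}(X)&=\E^\PP X-\gamma_s\,\E^\PP(\E^\PP X-X)_+,&&\gamma_s\in[0,1],\\
\rho_{\rm MD}(X)&=\E^\PP X-\gamma_d\,\E^\PP|\E^\PP X-X|,&&\gamma_d\in[0,\tfrac12],\\
\rho_{\rm CVaR}(X)&=(1-\gamma_c)\E^\PP X+\gamma_c\min_{\q\in\Delta_K,\ \q\le\PP/\alpha}\langle\q,X\rangle,&&\gamma_c\in[0,1],\ \alpha\in(0,1).
\end{align*}
For CVaR we put $K_\alpha=\min\{K,1/\alpha\}$.
\end{example}

\paragraph{Games and equilibria}
Player $i\in\{1,\dots,m\}$ has a set $\mathbf A_i$ of $n_i\ge2$ actions. Let $\mathbf A=\prod_i\mathbf A_i$ and $\nu=\sum_in_i$. All payoffs $u_i(\ba\mid\xi_k)$ lie in $[0,1]$, and different samples may carry equal payoff tables. We write $\mathbf u_i(\ba)\in[0,1]^K$ for the vector of sample payoffs. Functions on $\mathbf A$ are extended multilinearly to mixed profiles. Set
\[
P_i(\x,\q)=\langle\q,\mathbf u_i(\x)\rangle,\qquad \rho_i(\x)=\rho(\mathbf u_i(\x)),\qquad
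\reg(\x)=\max_i\max_{\mathbf y_i}\big[\rho_i(\mathbf y_i,\x_{-i})-\rho_i(\x)\big],
\]
where $\mathbf y_i$ ranges over mixed strategies. A profile is an $\epsilon$-DRE if $\reg(\x)\le\epsilon$, and a DRE if $\reg(\x)=0$. In computational statements the data are rational and $L$ is the length of their explicit encoding. We use the following existence result and characterization.

\begin{lemma}[{\cite{Qu}; \cite[Theorem~2 and Lemma~1]{GS}}]\label{lem:saddle}
Every CUMG has a DRE. For each DRE $\x^*$ there are $\q_1^*,\dots,\q_m^*\in U$ such that $P_i(a_l,\x^*_{-i},\q_i^*)\le\rho_i(\x^*)$ for all $i$ and all $a_l\in\mathbf A_i$.
\end{lemma}

\paragraph{Sparse profiles}
A distribution is \emph{$\kappa$-sparse} if it has at most $\kappa$ nonzero entries. It is \emph{$\kappa$-uniform} if its entries are multiples of $1/\kappa$, which is stronger. A profile has either property if all its strategies do. Our object of study is
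\[
\mathcal E_\kappa(U;m,n)=\sup_{\text{games}}\ \min_{\x\ \kappa\text{-sparse}}\reg(\x),
\]
where the supremum runs over all CUMGs with envelope $U$, $m$ players and $n$ actions per player.

\paragraph{Concentration}
We use the inequalities of Hoeffding and McDiarmid in their tail and moment-generating forms~\cite{BLM}. We also use the maximal inequality: if each of $M$ random variables satisfies $\E e^{tX}\le e^{t^2v/2}$ for all $t>0$, then their maximum has expectation at most $\sqrt{2v\ln M}$.

\section{Sampling Width of a Risk Envelope}\label{sec:width}

For a finitely supported random vector $F$ in $[0,1]^K$, let $F_1,F_2,\dots$ be independent copies of $F$. The \emph{sampling width} of $U$ is
\begin{equation}\label{eq:width}
w_\kappa(U)=\sup_F\ \E\,\sigma\Big(\E F-\frac1\kappa\sum_{t=1}^\kappa F_t\Big).
\end{equation}
Think of $F$ as the payoff vector of one randomly drawn action profile. The argument of $\sigma$ is then the shortfall, sample by sample, caused by replacing the mean with an average of $\kappa$ draws. The width is the largest expected risk of that shortfall. It lies in $[0,1]$ and does not refer to any game. The next proposition, proved in Appendix~\ref{app:width}, estimates it in the usual cases.

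\begin{proposition}[Widths of common envelopes]\label{prop:width}
The following hold for every $\kappa\ge1$.
\begin{enumerate}
\item If some $\mathbf p\in\Delta_K$ satisfies $\mathrm{KL}(\q\|\mathbf p)\le D$ for all $\q\in U$, then $w_\kappa(U)\le\sqrt{D/(2\kappa)}$. In particular, $w_\kappa(U)\le\sqrt{\ln K/(2\kappa)}$ for every $U$.
\item For MSD, $w_\kappa\le\gamma_s/(4\sqrt\kappa)$. For MD, $w_\kappa\le\gamma_d/(2\sqrt\kappa)$.
\item For CVaR, $w_\kappa\le\gamma_c\min\{1,\sqrt{\ln K_\alpha/(2\kappa)}\}$. This is tight up to an absolute constant when $\PP$ is uniform and $\alpha\le1/4$.
\end{enumerate}
\end{proposition}

\section{Support Size and Computation}

We first bound the regret of sampled profiles by the width. We then show that no other choice of sparse strategies does better. Finally we consider algorithms whose output need not be sparse.

\subsection{Small-Support Approximate DRE via Sampling Width}\label{sec:upper}

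The payoff of a product of empirical distributions is an average of dependent terms. Hoeffding's representation of U-statistics~\cite[Section~5]{Hoe} lets us replace them by independent terms inside any convex function.

\begin{lemma}[Convex comparison]\label{lem:convex}
Draw pure profiles $\ba^1,\dots,\ba^\kappa$ independently from a mixed profile $\x$, and let $\bar\x_i$ be the empirical distribution of $a_i^1,\dots,a_i^\kappa$. For every $G:\mathbf A\to\R^d$ and every convex $\Phi:\R^d\to\R$,
\[
\E\,\Phi(G(\bar\x))\le\E\,\Phi\Big(\frac1\kappa\sum_{t=1}^\kappa G(\ba^t)\Big).
\]
\end{lemma}

\begin{proof}
Read superscripts modulo $\kappa$. Then $G(\bar\x)$ is the average, over all shifts $(s_1,\dots,s_m)\in\mathbb Z_\kappa^m$, of $\kappa^{-1}\sum_tG(a_1^{t+s_1},\dots,a_m^{t+s_m})$. Each of these vectors has the law of $\kappa^{-1}\sum_tG(\ba^t)$. Apply Jensen's inequality.
\end{proof}

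\begin{theorem}[Small-support DRE]\label{thm:upper}
For every CUMG and every $\kappa\ge1$, there is a $\kappa$-uniform profile $\bar\x$ with
\[
\reg(\bar\x)\le\epsilon_\kappa:=w_\kappa(U)+\sqrt{\frac{2\ln\nu}{\kappa}}.
\]
Moreover, for every $\tau\ge1$ there are $\tau$-uniform witnesses $\bar\q_i\in\Delta_K$ such that, for all $i$ and $l$,
\[
\big|P_i(a_l,\bar\x_{-i},\bar\q_i)-P_i(a_l,\bar\x_{-i},\q_i^*)\big|\le\sqrt{\frac{\ln(2\nu)}{2\tau}}
\quad\text{and}\quad P_i(a_l,\bar\x_{-i},\q_i^*)\le\rho_i(\bar\x)+\epsilon_\kappa,
\]
where the $\q_i^*$ are as in Lemma~\ref{lem:saddle}.
\end{theorem}

\begin{proof}
Take $\x^*,\q^*$ from Lemma~\ref{lem:saddle}, and sample $\ba^t$ and $\bar\x$ from $\x^*$ as in Lemma~\ref{lem:convex}. For each of the $\nu$ pairs $(i,l)$ define
\[
G_{il}(\ba)=P_i(a_l,\ba_{-i},\q_i^*)\one-\mathbf u_i(\ba)\in[-1,1]^K.
\]
Then $\sigma(G_{il}(\x))=P_i(a_l,\x_{-i},\q_i^*)-\rho_i(\x)$. Since $\q_i^*\in U$, every mixed deviation satisfies $\rho_i(\mathbf y_i,\x_{-i})\le\max_lP_i(a_l,\x_{-i},\q_i^*)$. Hence $\reg(\x)\le\max_{i,l}\sigma(G_{il}(\x))$.

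Let $T_{il}=\sigma(\kappa^{-1}\sum_tG_{il}(\ba^t))$. Subadditivity of $\sigma$ and~\eqref{eq:width}, with $F_t=\mathbf u_i(\ba^t)$, give
\[
\E T_{il}\le P_i(a_l,\x^*_{-i},\q_i^*)-\rho_i(\x^*)+w_\kappa(U)\le w_\kappa(U).
\]
Changing one $\ba^t$ moves $T_{il}$ by at most $2/\kappa$. McDiarmid's inequality therefore gives $\E e^{s(T_{il}-\E T_{il})}\le e^{s^2/(2\kappa)}$. By Lemma~\ref{lem:convex} and the maximal inequality,
\[
\E\max_{i,l}\sigma(G_{il}(\bar\x))\le\E\max_{i,l}T_{il}\le\epsilon_\kappa.
\]
Fix an outcome $\bar\x$ for which the maximum on the left is at most $\epsilon_\kappa$.

Now let $\bar\q_i$ be the empirical distribution of $\tau$ independent draws from $\q_i^*$. Each $P_i(a_l,\bar\x_{-i},\bar\q_i)$ is an average of $\tau$ independent variables in $[0,1]$ with mean $P_i(a_l,\bar\x_{-i},\q_i^*)$. Apply the maximal inequality to the $2\nu$ signed deviations, with $v=1/(4\tau)$, and fix a suitable outcome.
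\end{proof}

By Proposition~\ref{prop:width}(1) and Cauchy--Schwarz, $\kappa\ge\frac52\epsilon^{-2}\ln(K\nu)$ suffices for every envelope. Thus Theorem~\ref{thm:upper} contains~\cite[Theorem~5]{GS}. The witnesses, which are used for screening in~\cite{GS}, never need a support that depends on $K$. For the three standard measures the strategies do not either.

\begin{corollary}[Approximation scheme]\label{cor:alg}
Let $0<\epsilon\le1$. A $\kappa$-uniform $\epsilon$-DRE exists, and can be found in time $|\mathbf A|^{\kappa}\,\mathrm{poly}(L,\kappa)$, for
\[
\kappa=\Big\lceil\frac{3\ln\nu}{\epsilon^2}\Big\rceil\ \text{ in MSD and MD games},\qquad
\kappa=\Big\lceil\frac{3(\ln\nu+\gamma_c^2\ln K_\alpha)}{\epsilon^2}\Big\rceil\ \text{ in CVaR games}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:width} gives $\epsilon_\kappa\le\epsilon$ for these values. There are at most $|\mathbf A|^\kappa$ profiles that are $\kappa$-uniform. The regret of each is computed by $m$ linear programs of polynomial size, as in~\cite[Corollary~1]{GS}.
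\end{proof}

\subsection{Optimality of the Support Bound for Every Envelope}\label{sec:lower}

The width measures the error of random sampling. A sparse strategy may instead have a carefully chosen support and arbitrary weights. Our main result says that this freedom gains only a constant factor.

\begin{theorem}[Optimal regret of sparse profiles]\label{thm:lower}
For each $\delta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\delta$, with the following property. For every $K$, every envelope $U\subseteq\Delta_K$, and all $m\ge2$, $n\ge n_0$ and $1\le\kappa\le n^{1-\delta}$,
\[
c\,\big(w_\kappa(U)+r_\kappa\big)\le\mathcal E_\kappa(U;m,n)\le\sqrt2\,\big(w_\kappa(U)+r_\kappa\big),
\qquad r_\kappa=\min\Big\{1,\sqrt{\frac{\ln(mn)}{\kappa}}\Big\}.
\]
\end{theorem}

The difficulty is that $w_\kappa(U)$ is only an expectation, whereas one game must defeat all sparse strategies. We overcome it by finding many disjoint events, each of which carries a constant share of the width, up to a small additive error. Independent payoffs on these events make the failure probability small enough for a union bound.

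\begin{lemma}[One decision maker]\label{lem:one}
For every $U$ and $\kappa\ge1$, there is a one-player CUMG with envelope $U$ and $2\kappa$ actions in which every $\kappa$-sparse strategy has regret at least
\[
\frac{w_\kappa(U)}8-3\sqrt{\frac{\ln(2\kappa)}{\kappa}}.
\]
\end{lemma}

\begin{proof}
Choose $F$ that attains~\eqref{eq:width} within $1/\kappa$, and put $X=\E F-F$. Each coordinate of $X$ has mean zero and lies in an interval of length one. Let $Y=\kappa^{-1}\sum_tX_t$ and $Z=\kappa^{-1}\sum_tX'_t$ be formed from $2\kappa$ independent copies of $X$. Jensen's inequality gives
\[
w:=\E\,\sigma\big((Y+Z)/2\big)\ge\E\,\sigma(Y/2)\ge\tfrac12\big(w_\kappa(U)-1/\kappa\big).
\]

\emph{Step 1: $Y$ locates the risk of $Z$.}
Fix for each vector $v$ a maximizer $\q(v)\in U$ of $\langle\cdot,v\rangle$, and let $\q=\q(Y+Z)$. Exchanging $X_t$ with $X'_t$ preserves both $\q$ and the joint law. Exchanging all pairs shows that $\E\langle\q,Z\rangle=\E\langle\q,Y\rangle=w$. Exchanging pairs according to independent uniform signs $s_t$ shows that
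\[
\E\langle\q,|Z-Y|\rangle=\E\sum_kq_k\,\E_s\Big|\frac1\kappa\sum_ts_t(X'_t-X_t)_k\Big|\le\kappa^{-1/2}.
\]
Set $\theta=\sqrt{2\ln(2\kappa)/\kappa}$ and $S(Y)=\{k:Y_k>\theta\}$. Outside $S(Y)$ we have $Z_k\le\theta+|Z_k-Y_k|$. This gives the first bound below, and Hoeffding's inequality gives the second:
\begin{equation}\label{eq:locate}
\E\langle\q(Y+Z),Z\one_{S(Y)}\rangle\ge w-\theta-\kappa^{-1/2},\qquad \Pr[k\in S(Y)]\le(2\kappa)^{-4}\ \text{ for all }k.
\end{equation}

\emph{Step 2: many disjoint events.}
Let $D=4\kappa^3$, and let $Y^1,\dots,Y^D$ be copies of $Y$, independent of each other and of $Z$. Put
\[
O_r=\bigcup_{r'\ne r}S(Y^{r'}),\qquad T_r=S(Y^r)\setminus O_r,\qquad \phi_r(v)=\sigma(v\one_{T_r}-\one_{O_r}).
\]
The events $T_r$ are disjoint. Each $\phi_r$ is convex and maps $[-1,1]^K$ into $[-1,1]$. We have
\[
\tfrac12Z\one_{T_r}-\one_{O_r}\ge\tfrac12Z\one_{S(Y^r)}-\tfrac32\one_{O_r}.
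\]
Take the inner product with $\q(Y^r+Z)$. This distribution is independent of $O_r$, so its expected mass on $O_r$ is at most $D(2\kappa)^{-4}=1/(4\kappa)$. By~\eqref{eq:locate},
\[
\E\,\phi_r(Z/2)\ge g:=\tfrac12\big(w-\theta-\kappa^{-1/2}\big)-\frac3{8\kappa}.
\]
From now on, fix $Y^1,\dots,Y^D$ such that $D^{-1}\sum_r\E_Z\,\phi_r(Z/2)\ge g$.

\emph{Step 3: the game.}
Draw fresh independent copies $X_l^r$ of $X$, for $r\le D$ and $l\le2\kappa$. For $x\in\Delta_{2\kappa}$ define
\[
V^r(x)=\sum_l\Big(x_l-\frac1{2\kappa}\Big)X_l^r,\qquad W(x)=\sum_rV^r(x)\one_{T_r}.
\]
The vector $V^r(x)$ is a difference of two convex combinations of the $X_l^r$. Hence $V^r(x)$ and $W(x)$ lie in $[-1,1]^K$. Give action $l$ the payoff vector $(\one-W(e_l))/2$. Since $W$ is affine, strategy $x$ has utility $(1-\sigma(W(x)))/2$, and the uniform strategy has utility $1/2$. Also $W(x)\ge V^r(x)\one_{T_r}-\one_{O_r}$ for every $r$. Therefore
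\begin{equation}\label{eq:avg}
2\reg(x)\ge\sigma(W(x))\ge\frac1D\sum_r\phi_r(V^r(x)).
\end{equation}

\emph{Step 4: all sparse strategies fail.}
Let $x$ be supported in a set $I$ of exactly $\kappa$ actions. The average $Z^r=\kappa^{-1}\sum_{l\in I}X_l^r$ has the law of $Z$. The conditional mean of $X_l^r$ given $Z^r$ is $Z^r$ for $l\in I$, and is zero otherwise. So $\E[V^r(x)\mid Z^r]=Z^r/2$. By Jensen's inequality, the right side of~\eqref{eq:avg} has mean at least $g$. Its $D$ terms are independent and lie in $[-1,1]$. It is therefore below $g-\kappa^{-1/2}$ with probability at most $e^{-D/(2\kappa)}=e^{-2\kappa^2}$.

At most $(\kappa^2+1)^{2\kappa}<e^{2\kappa^2}$ strategies are both $\kappa$-sparse and $\kappa^2$-uniform. Fix an outcome in which $\sigma(W(x))\ge g-\kappa^{-1/2}$ for all of them. Every $\kappa$-sparse strategy is within $\ell_1$-distance $1/\kappa$ of one of these, and $\|W(x)-W(x')\|_\infty\le\|x-x'\|_1$. Since $\theta\ge\kappa^{-1/2}$, every $\kappa$-sparse $x$ satisfies
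\[
2\reg(x)\ge g-\kappa^{-1/2}-\kappa^{-1}\ge\frac{w_\kappa(U)}4-\frac\theta2-\frac{25}{8\sqrt\kappa}\ge\frac{w_\kappa(U)}4-4\theta.\qedhere
\]
\end{proof}

The term $r_\kappa$ is needed even without uncertainty. For two players this goes back to~\cite{Alt,FNS,KY}. Appendix~\ref{app:lower} proves the form that we use.

\begin{lemma}[Deterministic games]\label{lem:det}
Under the conditions of Theorem~\ref{thm:lower}, there is a game with $m$ players, $n$ actions each and payoffs independent of the sample, in which every $\kappa$-sparse profile has regret at least $c'r_\kappa$. Here $c'>0$ depends only on $\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:upper} and $\reg\le1$. Lower bounds are preserved when we add players who affect nobody's payoff, or duplicate actions. Indeed, merging duplicates keeps all payoff vectors and does not enlarge supports. For large $n$ we have $2\kappa\le n$, so $\sqrt{\ln(2\kappa)/\kappa}\le r_\kappa$. Lemmas~\ref{lem:one} and~\ref{lem:det} now give
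\[
\mathcal E_\kappa\ge w_\kappa(U)/8-3r_\kappa\qquad\text{and}\qquad\mathcal E_\kappa\ge c'r_\kappa.
\]
Hence $w_\kappa(U)+r_\kappa\le(8+25/c')\,\mathcal E_\kappa$.
\end{proof}

For example, take CVaR with uniform $\PP$ and $\alpha\le1/4$, and let $\epsilon/\gamma_c$ be below a constant depending on $\delta$. For $m\ge2$ and large $n$, the worst-case support size needed for an $\epsilon$-DRE is
\[
\Theta_\delta\Big(\frac{\ln(mn)+\gamma_c^2\ln\min\{K,1/\alpha\}}{\epsilon^2}\Big),
\]
as long as the value of $\kappa$ in Corollary~\ref{cor:alg} is at most $n^{1-\delta}$. For MSD and MD with small $\epsilon$, the same holds without the second term.

\subsection{Complexity of Approximate DRE for Large $K$}\label{sec:time}

A lower bound on supports does not by itself limit algorithms. For instance, a single CVaR decision maker is solved by a linear program. We now show that with two players the width governs running time as well. The proofs are in Appendix~\ref{app:time}.

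By a \emph{polymatrix game} we mean a game on a graph with $N$ vertices and maximum degree three, encoded in $\mathrm{poly}(N)$ bits. Each vertex has two actions, and its payoff, which lies in $[0,1]$, is a sum of payoffs from its incident edges. An \emph{$\eta$-solution} is a mixed profile in which the average regret of the vertices is at most $\eta$.

\begin{hypothesis}\label{hyp}
There is a rational $\eta\in(0,1)$ such that, for every $c>0$, no deterministic algorithm finds $\eta$-solutions of polymatrix games in time $O(2^{N^{1-c}})$.
\end{hypothesis}

The hypothesis follows from the exponential-time and quasilinear PCP conjectures for PPAD, by~\cite[Theorem~2]{BPR} and Markov's inequality. A proof of the PCP conjecture is reported in the preprint~\cite{OAI}; our arguments do not use it.

For two players, Theorem~\ref{thm:upper} leaves $2^{O(\kappa\ln n)}$ candidates once $w_\kappa(U)\le\epsilon/2$ and $\kappa\ge8\epsilon^{-2}\ln(2n)$. The next theorem is an unconditional converse. While the width is still a large multiple of $\epsilon$, the game can encode nearly $\kappa\ln n$ vertices.

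\begin{theorem}[Reduction for an arbitrary envelope]\label{thm:general}
For each $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $U$ be any envelope, let $\epsilon\in(0,1)$ and $\Lambda=\ln(1/\epsilon)$, and let the integers $\kappa$ and $n\ge2$ satisfy
\[
w_\kappa(U)\ge A\epsilon,\qquad A\epsilon^{-2}\Lambda^3\ln n\le\kappa\le n^{1/12}.
\]
Then every polymatrix game with $N\le\kappa\ln n/(A\Lambda^3)$ can be mapped to a two-player CUMG with envelope $U$ and $n$ actions per player, each $\epsilon$-DRE of which yields an $\eta$-solution. Construction and decoding take time polynomial in $n$, $K$ and their input, given three integers and a list of disjoint events that do not depend on the polymatrix game.
\end{theorem}

For a general envelope the events may be hard to find, so this reduction is non-uniform. For CVaR and other law-invariant measures we can write them down, and we obtain ordinary time bounds.

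\begin{theorem}[Running time for CVaR]\label{thm:cvar}
Assume Hypothesis~\ref{hyp}. Fix a rational $\gamma_c\in(0,1]$ and integers $s\ge1$ and $t\ge0$. There is a family of two-player CVaR instances with $n$ actions per player and
\[
\ln K=\Theta(\ln^sn),\qquad\ln(1/\alpha)=\Theta(\ln^sn),\qquad1/\epsilon=\Theta(\ln^tn),
\]
on which, for every $c>0$, no deterministic algorithm finds an $\epsilon$-DRE in time $2^{Q^{1-c}}\mathrm{poly}(L)$. Here $Q=\epsilon^{-2}\ln n\,\ln(n/\alpha)$.
\end{theorem}

Corollary~\ref{cor:alg} solves these instances in time $2^{O(Q)}\mathrm{poly}(L)$. In the hard games, every sample payoff is the sum of a function of one player's action and a function of the other's. Each sample game therefore has dominant strategies, as does the average game, so the hardness comes entirely from risk aversion.

Now fix a law-invariant coherent utility measure $\rho$ on the bounded random variables of an atomless probability space. Any finite data set is realized by a partition of that space, and so defines an envelope and a class of \emph{$\rho$-games}. Let $\pi_\rho(t)=-\rho(-\one_E)$ for an event $E$ of probability $t$. This function is nondecreasing, and we put $\beta_\rho=\lim_{t\downarrow0}\pi_\rho(t)$.

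\begin{theorem}[Dichotomy for law-invariant measures]\label{thm:dich}
The following hold.
\begin{enumerate}
\item Suppose $\beta_\rho=0$. For each $\epsilon>0$, every $\rho$-game has a $\kappa$-uniform $\epsilon$-DRE with $\kappa=O_{\rho,\epsilon}(\ln\nu)$, whatever $K$ and $\PP$ are. If regrets can be approximated to any fixed accuracy in polynomial time, then an $\epsilon$-DRE can be found in time $|\mathbf A|^{O_{\rho,\epsilon}(\ln\nu)}\mathrm{poly}(L)$.
\item Suppose $\beta_\rho>0$, and fix a sufficiently small $\epsilon>0$. For all large $K$, there is a one-player $\rho$-game with $K$ samples and $O(\ln K)$ actions in which every $\epsilon$-DRE has support $\Omega(\ln K)$. Under Hypothesis~\ref{hyp}, no deterministic algorithm finds $\epsilon$-DREs of two-player $\rho$-games in time $2^{(\ln n)^{O(1)}}\mathrm{poly}(L)$.
\end{enumerate}
\end{theorem}

The first case includes CVaR at a fixed level and mean-semideviation of every finite order. The second includes every mixture that gives positive weight to the worst outcome.

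\section{Related Work}

The closest work is~\cite{GS}, which supplies the model, the characterization in Lemma~\ref{lem:saddle}, and the idea of bounding mixed deviations through a fixed worst-case distribution. That paper also proves FIXP and PPAD results, and builds on robust and distributionally robust games~\cite{AB,Qu}. Sampling from an equilibrium is due to Alth\"ofer~\cite{Alt}, Lipton and Young~\cite{LY}, and Lipton, Markakis and Mehta~\cite{LMM}. The logarithmic dependence on the number of players is due to Babichenko, Barman and Peretz~\cite{BBP}. For a single optimizer, Cheng et al.~\cite{Cheng} obtain dimension-free supports for Lipschitz, noise-stable objectives. Their result anticipates the disappearance of $K$, and our proof of Theorem~\ref{thm:dich}(1) uses their split into small errors and rare large errors. The lower bounds of~\cite{Alt,FNS,KY} concern ordinary matrix games, and so cover the extreme envelope $U=\Delta_K$. We know of no earlier lower bound that matches the sampling bound for each envelope.

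Quasi-polynomial lower bounds for bimatrix games were proved by Babichenko, Papadimitriou and Rubinstein~\cite{BPR} and by Rubinstein~\cite{Rub}. Golowich~\cite{Gol} obtained the conditional bound $n^{(\epsilon^{-2}\ln n)^{1-o(1)}}$. These bounds apply to CUMGs with $K=1$, but they do not grow with $K$. Theorem~\ref{thm:cvar} exceeds them whenever $s\ge2$. Our reduction borrows the encoding of vertices in blocks from~\cite{BPR}, and the imitation device used, for example, in~\cite{Rub}. Small sets of sign vectors whose hull contains a scaled cube, together with penalties for leaving that cube, are the means by which~\cite{Gol} reaches $\epsilon^{-2}$, and they play the same role here. What is new is that the samples carry out the tests, and that these tests fit inside any envelope of large width. The grouping step in Lemma~\ref{lem:flat} adapts James's blocking argument~\cite{James}. The condition $\beta_\rho=0$ is a form of the Lebesgue property of risk measures~\cite{JST}.

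\section{Conclusion}

For $m\ge2$, large $n$ and $\kappa\le n^{1-\delta}$, the risk measure and the data affect the worst-case regret of $\kappa$-sparse profiles only through the sampling width, up to constant factors. For the standard measures at fixed parameters, additional data raise the cost of checking a candidate but not the number of candidates needed. Under Hypothesis~\ref{hyp}, this advantage is lost when very rare events keep a fixed weight. We have not determined the optimal regret for $\kappa=n^{1-o(1)}$, nor whether the factor $\ln^3(1/\epsilon)$ in Theorem~\ref{thm:general} is necessary.

\begin{thebibliography}{99}\small
\bibitem{AB} M.~Aghassi and D.~Bertsimas. Robust game theory. \emph{Mathematical Programming} 107, 2006.
\bibitem{Alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications} 199, 1994.
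\bibitem{ADEH} P.~Artzner, F.~Delbaen, J.-M.~Eber and D.~Heath. Coherent measures of risk. \emph{Mathematical Finance} 9, 1999.
\bibitem{BBP} Y.~Babichenko, S.~Barman and R.~Peretz. Simple approximate equilibria in large games. \emph{EC}, 2014.
\bibitem{BPR} Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash. \emph{ITCS}, 2016. arXiv:1504.02411.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Cheng} Y.~Cheng, H.~Y.~Cheung, S.~Dughmi, E.~Emamjomeh-Zadeh, L.~Han and S.-H.~Teng. Mixture selection, mechanism design, and signaling. \emph{FOCS}, 2015. arXiv:1508.03679.
\bibitem{FNS} T.~Feder, H.~Nazerzadeh and A.~Saberi. Approximating Nash equilibria using small-support strategies. \emph{EC}, 2007.
\bibitem{GS} B.~Gangwani and A.~Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302, 2026.
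\bibitem{Gol} N.~Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem{James} R.~C.~James. Uniformly non-square Banach spaces. \emph{Annals of Mathematics} 80, 1964.
\bibitem{JST} E.~Jouini, W.~Schachermayer and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Advances in Mathematical Economics} 9, 2006.
\bibitem{KY} P.~Klein and N.~E.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing} 44, 2015.
\bibitem{LMM} R.~J.~Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. \emph{EC}, 2003.
\bibitem{LY} R.~J.~Lipton and N.~E.~Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
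\bibitem{OAI} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.
\bibitem{Qu} S.~Qu, D.~Meng, Y.~Zhou and Y.~Dai. Distributionally robust games with an application to supply chain. \emph{Journal of Intelligent \& Fuzzy Systems} 33, 2017.
\bibitem{Rub} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.
\bibitem{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications} 16, 1971.
\end{thebibliography}

\appendix
\section{Remaining Details and Proofs}

\subsection{Proofs in Section~\ref{sec:width}}\label{app:width}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $Y=\E F-\kappa^{-1}\sum_tF_t$. Each $Y_k$ has mean zero and variance at most $1/(4\kappa)$, and satisfies $\E e^{tY_k}\le e^{t^2/(8\kappa)}$.

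\textbf{Part 1.} For $t>0$ and $\q\in U$, the variational formula for relative entropy gives $t\langle\q,Y\rangle\le D+\ln\sum_kp_ke^{tY_k}$. By Jensen's inequality, $\E\sigma(Y)\le D/t+t/(8\kappa)$. Now optimize over $t$. For the last claim take $\mathbf p$ uniform.

\textbf{Part 2.} Both measures have $\sigma(Y)=\E^\PP Y+\gamma\,\E^\PP|Y-\E^\PP Y|$, with $\gamma=\gamma_s/2$ for MSD and $\gamma=\gamma_d$ for MD. The first term has mean zero. The second is at most $\gamma(\E^\PP Y^2)^{1/2}$, whose mean is at most $\gamma/(2\sqrt\kappa)$.

\textbf{Part 3.} Since $\E\,\E^\PP Y=0$, the width is $\gamma_cw_\kappa(U')$, where $U'=\{\q\in\Delta_K:\q\le\PP/\alpha\}$. On $U'$ we have $\mathrm{KL}(\q\|\PP)\le\ln(1/\alpha)$, so Part~1 gives the upper bound.

For tightness we may assume $K\ge2$. There are $M$ disjoint events of probability at least $\alpha$, where $M=K$ if $\alpha K\le1$, and $M=\lfloor K/\lceil\alpha K\rceil\rfloor\ge\lfloor1/(2\alpha)\rfloor$ otherwise. Thus $M\ge2$ and $\ln M=\Omega(\ln K_\alpha)$. The uniform distribution on each event belongs to $U'$. Let $F$ equal an independent fair bit on each event, and zero elsewhere. Then $w_\kappa(U')$ is at least the expected maximum of $M$ independent copies of $\frac12-\mathrm{Bin}(\kappa,\frac12)/\kappa$. By the standard lower bound on binomial tails, this is $\Omega(\min\{1,\sqrt{\ln M/\kappa}\})$.
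\end{proof}

\subsection{Details and Proofs in Section~\ref{sec:lower}}\label{app:lower}

The explicit part of the next lemma is a variant of~\cite[Lemma~4.1]{Gol}.

\begin{lemma}[Sign vectors]\label{lem:sign}
Let $R,B\ge1$ be integers and $\lambda=1/(32\sqrt B)$. There is a set $\cH\subseteq\{\pm1\}^{RB}$ of size $O(B2^R)$ such that
\[
\max_{h\in\cH}\langle h,v\rangle\ge\lambda\|v\|_1\quad\text{for all }v\in\R^{RB};
\]
equivalently, $\operatorname{conv}\cH\supseteq[-\lambda,\lambda]^{RB}$. A set with this property and size at most $16B^42^R$ can be listed in time $\mathrm{poly}(B,2^R)$.
\end{lemma}

\begin{proof}
Take a field of characteristic two whose size is between $B$ and $2B$. Evaluate a uniformly random polynomial of degree at most three at $B$ distinct points, and read one bit of each value. This gives a vector $s\in\{\pm1\}^B$ of four-wise independent uniform signs, drawn from a list of length at most $16B^4$. For $y\in\R^B$ we have $\E\langle s,y\rangle^2=\|y\|_2^2$ and $\E\langle s,y\rangle^4\le3\|y\|_2^4$. The Paley--Zygmund inequality gives
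\[
\Pr\big[\,|\langle s,y\rangle|\ge\|y\|_2/2\,\big]\ge3/16.
\]
These sets of vectors $s$ are unions of two halfspaces, so they form a class of VC dimension $O(B)$. By the uniform convergence theorem~\cite{VC}, some list of $O(B)$ sign vectors approximates all their probabilities within $1/8$.

Over either list, the average of $|\langle s,y\rangle|$ is at least $\|y\|_2/32\ge\lambda\|y\|_1$. Let $\cH$ consist of all vectors $(\pm s,\dots,\pm s)$ with $R$ blocks and $s$ in the list. For $v=(v^1,\dots,v^R)$,
\[
\max_{h\in\cH}\langle h,v\rangle=\max_s\sum_r|\langle s,v^r\rangle|\ge\lambda\|v\|_1.
\]
The statement about $\operatorname{conv}\cH$ follows by comparing support functions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For an integer $R\ge1$ chosen below, take the smaller set of Lemma~\ref{lem:sign} with $B=\lceil2\kappa/R\rceil$, and keep its first $2\kappa$ coordinates. Then $|\cH|=O(\kappa2^R)$ and $\lambda\ge\frac1{64}\min\{1,\sqrt{R/\kappa}\}$. Player~1 has $2\kappa\le n$ actions. Let $x^0$ be the uniform strategy, and put $f(x,h)=\langle h,x-x^0\rangle\in[-2,2]$. A $\kappa$-sparse $x$ has $\|x-x^0\|_1\ge1$, so $\max_hf(x,h)\ge\lambda$. In each case below we take $R=\Omega_\delta(\ln(mn))$ and force regret $\Omega(\lambda)$. We then pad the game with idle players and duplicate actions.

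\emph{Case $m\le n^4$.} Take $R=\lfloor\frac\delta2\log_2n\rfloor$, so that $|\cH|\le n$ for large $n$. Player~2 chooses $h\in\cH$. The two payoffs are $\frac12-f/4$ and $\frac12+f/4$, and they sum to one. Player~1 can always obtain $\frac12$. Against a $\kappa$-sparse strategy, player~2 can obtain $\frac12+\lambda/4$. So one of them has regret at least $\lambda/8$.

\emph{Case $m>n^4$.} Take $R=\lfloor\frac14\log_2m\rfloor$, so that $|\cH|=O(\sqrt m)$. For each $h\in\cH$ form a committee of $T=\lceil8\ln(12|\cH|/\lambda)\rceil=O(\ln m)$ players. For large $n$ there are enough players to do so. A member of committee $h$ either stays silent and receives $\frac12$, or objects and receives $\frac12+(f(x,h)-3\lambda/4)/6$. A committee objects if more than half of its members do. Order $\cH$ arbitrarily. Player~1 receives $\frac12-f(x,h)/4$ for the first objecting committee $h$, and $\frac12$ if there is none.

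Suppose that $x$ is $\kappa$-sparse and all regrets are at most $\lambda/96$. If $f(x,h)\ge\lambda$, objecting is better by at least $\lambda/24$. If $f(x,h)\le\lambda/2$, silence is better by at least $\lambda/24$. In these committees each member takes the worse action with probability at most $1/4$, independently. By Hoeffding's inequality, all these committees have a strict majority for the better action, except with probability $p\le|\cH|e^{-T/8}\le\lambda/12$. When they do, some committee objects, and the first one has $f(x,h)>\lambda/2$. Player~1 therefore gains at least
\[
\tfrac14\big((1-p)\lambda/2-2p\big)\ge\lambda/16
\]
by switching to $x^0$. This is a contradiction.
\end{proof}

\subsection{Details and Proofs in Section~\ref{sec:time}}\label{app:time}

\subsubsection{Flat Families of Events}

Call disjoint events $E_1,\dots,E_J$ \emph{$\theta$-flat at level $\beta>0$} if $\pi(E_k)\ge\beta$ for every $k$ and $\pi(\bigcup_kE_k)\le(1+\theta)\beta$. On such a family, $\sigma$ is close to a multiple of the maximum. For $t\in\R^J$,
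\begin{equation}\label{eq:flat}
\max_kt_k-\theta\|t\|_\infty\le\frac1\beta\,\sigma\Big(\sum_kt_k\one_{E_k}\Big)\le(1+\theta)\big(\max_kt_k\big)_+ .
\end{equation}
The upper bound follows from monotonicity. For the lower bound, take $\q\in U$ with mass at least $\beta$ on an event where $t_k$ is largest. After setting aside mass $\beta$ there, at most $\theta\beta$ remains on the union.

\begin{lemma}[Width gives flat families]\label{lem:flat}
Let $\theta,w\in(0,1]$ and $\Lambda_0=\ln(e/w)$. Suppose that $w_\kappa(U)\ge w$ and $\kappa\ge2^{12}\Lambda_0^3/w^2$. Then there is $\beta_0\in[w/16,1/4]$ such that $U$ has a $\theta$-flat family of $J$ events at some level $\beta\ge\beta_0$, for every positive integer $J$ with
\[
\ln J\le2^{-17}\,\frac{\theta\kappa w^2}{\Lambda_0^3\beta_0^2}.
\]
\end{lemma}

\begin{proof}
Choose $F$ so that $Y=\E F-\kappa^{-1}\sum_tF_t$ has $\E\sigma(Y)>w/2$. Put $\varphi(t)=\E\,\pi(\{k:Y_k>t\})$. Since $Y\le\int_0^1\one_{\{Y>t\}}\,dt$, we have $\int_0^1\varphi>w/2$. For $a=w/(32\Lambda_0)$,
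\[
\int_0^1\min\{1,a/t\}\,dt=a\big(\Lambda_0+\ln(32\Lambda_0)\big)\le5a\Lambda_0\le w/4.
\]
So some $t\in(0,1]$ has $\varphi(t)>w/4+\min\{1,a/t\}$. Put $\beta_0=\varphi(t)/4$. As $\varphi\le1$, we get $\beta_0\in[w/16,1/4]$ and $t>a/(4\beta_0)$.

Each sample lies in $\{Y>t\}$ with probability at most $p=e^{-2\kappa t^2}$. Take $M=\lceil1/(2p)\rceil$ independent copies $S_1,\dots,S_M$ of this event, and let $T_r=S_r\setminus\bigcup_{r'\ne r}S_{r'}$. A distribution attaining $\pi(S_r)$ can be chosen as a function of $S_r$ alone. Hence
\[
\E\,\pi(T_r)\ge(1-(M-1)p)\,\varphi(t)\ge2\beta_0,
\]
and so $\Pr[\pi(T_r)\ge\beta_0]\ge\beta_0$. Some outcome therefore provides $M'\ge\beta_0M\ge(w/32)e^{2\kappa t^2}$ disjoint events with $\pi\ge\beta_0$. The assumption on $\kappa$ gives $\kappa t^2\ge\kappa a^2\ge4\Lambda_0\ge\ln(32/w)$. Thus
\[
\ln M'\ge\kappa t^2\ge2^{-14}\kappa w^2/(\Lambda_0^2\beta_0^2).
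\]

Let $T=\lceil\ln(1/\beta_0)/\ln(1+\theta)\rceil\le8\Lambda_0/\theta$. Then $J^T\le M'$. At stage $s=0,\dots,T-1$ we hold $J^{T-s}$ disjoint events with $\pi\ge(1+\theta)^s\beta_0$, and we split them into groups of $J$. If the union of some group has $\pi\le(1+\theta)^{s+1}\beta_0$, that group is the required family. Otherwise the unions form the next stage. If no stage succeeded, we would end with an event having $\pi>(1+\theta)^T\beta_0\ge1$, which is impossible.
\end{proof}

\subsubsection{The Reduction}

\begin{proposition}\label{prop:red}
Let $\eta\in(0,1)$ and $\theta=10^{-5}\eta$. For positive integers $R,b,C$ put
\[
H=16Rb^2,\qquad J=H^23^{9C},\qquad n=16\,Cb^84^R.
\]
Suppose we are given $J$ events that are $\theta$-flat for $U$ at level $\beta$. From any polymatrix game with $N\le Rb^2C$ we can construct, in time $\mathrm{poly}(n,K)$, a two-player CUMG with envelope $U$ and $n$ actions per player. Every $\epsilon$-DRE of it with $\epsilon\le10^{-7}\eta\beta/b$ yields an $\eta$-solution in polynomial time.
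\end{proposition}

\begin{proof}
An $\eta$-solution of a union of disjoint copies of a game is an $\eta$-solution on at least one copy. So we may assume $Rb^2C/2\le N\le Rb^2C$, which gives $N\le HC\le32N$.

Let $V$ be the vertex set, and let $\Gamma(v)$ consist of $v$ and its neighbors. Identify a mixed profile with the vector $z\in[0,1]^V$ of probabilities of the second action. The advantage $g_v(z)$ of that action is affine in the neighbors' coordinates and lies in $[-1,1]$. Let $\clip$ denote coordinatewise projection onto $[0,1]$. The regret of $v$ is $(1-z_v)g_v$ if $g_v\ge0$, and $z_v|g_v|$ otherwise. In both cases,
\begin{equation}\label{eq:vertex}
\text{regret of }v\ \le\ |z_v-\clip(z_v+g_v(z))|.
\end{equation}
Define affine maps on $\R^V$ by $\ell^1(z)=z$ and $\ell^2(z)=z+g(z)$. Each $\ell^i_v$ depends only on the coordinates in $\Gamma(v)$, maps the cube into $[-1,2]$, and has $|\ell^i_v(0)|\le1$. The absolute values of its linear coefficients are at most $2$ each and at most $3$ in total. We will make player $i$ track $\clip\ell^i$ of the opponent's vector.

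\emph{Groups and colors.}
Split $V$ into $C$ groups of size at most $Rb^2$. Say that $v$ and $v'$ conflict if $\Gamma(v)$ and $\Gamma(v')$ meet a common group. A vertex conflicts with fewer than $16Rb^2=H$ others. Greedy coloring gives classes $W_1,\dots,W_H$ such that each group meets $\Gamma(v)$ for at most one $v$ in each class. In particular $|W_r|\le C$. For $t\in\R^V$ put
\[
\|t\|_*=\max_r\frac1C\sum_{v\in W_r}|t_v|,\qquad\text{so that}\qquad\|t\|_*\ge\frac{\|t\|_1}{HC}.
\]

\emph{Actions.}
A \emph{signal} is a vector $Z=(z,p)\in\R^V\times\R^V$. Each group accounts for at most $2Rb^2$ of its coordinates. Take the explicit set $\cH$ of Lemma~\ref{lem:sign} with parameters $(2R,b^2)$, so that $\lambda=1/(32b)$. An action is a pair consisting of a group and a vector $h\in\cH$. Its signal is $(C/\lambda)h$ on the coordinates of that group, with surplus entries discarded, and zero elsewhere. There are at most $n$ actions, and we duplicate some to reach $n$.

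The signal of a mixed strategy is the mean signal of its actions. Every point of the unit cube is the signal of some strategy: choose the group uniformly, and then choose $h$ with mean $\lambda$ times the desired coordinates.

\emph{Costs.}
For a signal $Z$ let $e_u=|z_u-\clip z_u|+|p_u-\clip p_u|$. For a player $i$ with signal $Z$ and opposing signal $Z'=(z',p')$, define
\begin{align*}
\Psi_i(Z,Z')&=\Big\|\Big(\big(|z_v-\ell^i_v(z')|-p_v\big)_+\Big)_{v}\Big\|_*+\frac1{HC}\sum_vp_v,\\
\Omega(Z)&=\Big\|\Big(\sum_{u\in\Gamma(v)}e_u\Big)_v\Big\|_*,\qquad c_i(Z,Z')=\Psi_i(Z,Z')+3\,\Omega(Z).
\end{align*}
Since $(a-p)_++p\ge a$, we have
\begin{equation}\label{eq:l1}
\Psi_i(Z,Z')\ge\frac{\|z-\ell^i(z')\|_1}{HC},\quad\text{with equality if }p=|z-\ell^i(z')|.
\end{equation}
In particular $c_i\ge0$. Clipping $Z$ changes each of the two terms of $\Psi_i$ by at most $\Omega(Z)$. Clipping $Z'$ changes the first term by at most $2\Omega(Z')$. Thus
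\begin{equation}\label{eq:clip}
|\Psi_i(Z,Z')-\Psi_i(\clip Z,Z')|\le2\Omega(Z),\qquad|\Psi_i(Z,Z')-\Psi_i(Z,\clip Z')|\le2\Omega(Z').
\end{equation}

\emph{Affine pieces.}
The cost $c_i$ is a maximum of affine functions of $(Z,Z')$. For the norm in $\Psi_i$, a piece selects a class and, for each vertex in it, one of $0$ and $\pm(z_v-\ell_v^i(z'))-p_v$. For $\Omega$, it selects a second class and, for each of the at most $8C$ coordinates $y$ involved, one of $0$, $-y$ and $y-1$. Allowing repetitions, we can write $c_i=\max_{k\le J}f^i_k$. We need two bounds on these pieces.

First, the constant term of $f_k^i$ is at most $1+24$ in absolute value. The signal of a pure action is supported on one group and has entries $\pm C/\lambda$. By the coloring, the player's own signal contributes at most $(2+1+24)/\lambda$, and the opponent's at most $3/\lambda$. So $|f_k^i|\le55/\lambda$ at pure actions.

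Second, $|f_k^i|\le3+1+24$ when both signals lie in the unit cube. Comparing with the clipped signals, as in~\eqref{eq:clip}, gives for all signals
\begin{equation}\label{eq:piece}
|f_k^i(Z,Z')|\le28+5\Omega(Z)+2\Omega(Z').
\end{equation}

\emph{Payoffs.}
On samples in $E_k$, player $i$ receives $\frac12-\frac{\lambda}{110}f_k^i$, evaluated at the signals of the two actions. On all other samples the payoff is $\frac12$. These payoffs lie in $[0,1]$. As the pieces are affine, the same formula holds for mixed strategies. Hence
\[
\rho_i=\frac12-\frac{\lambda\beta}{110}\,\tilde c_i,\qquad\text{where}\quad\tilde c_i=\frac1\beta\,\sigma\Big(\sum_kf_k^i\one_{E_k}\Big).
\]
By~\eqref{eq:flat} and $c_i\ge0$, we have $|\tilde c_i-c_i|\le\theta\max_k|f_k^i|$.

\emph{Decoding.}
Let $Z^1,Z^2$ be the signals of an $\epsilon$-DRE, and let $\omega=\max_i\Omega(Z^i)$. By~\eqref{eq:piece}, every $Z^*$ in the unit cube satisfies
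\begin{equation}\label{eq:dev}
c_i(Z^i,Z^{-i})\le c_i(Z^*,Z^{-i})+\zeta,\qquad\zeta:=\frac{110\,\epsilon}{\lambda\beta}+2\theta(28+7\omega).
\end{equation}
Take $Z^*=\clip Z^i$. By~\eqref{eq:clip} this lowers the cost by at least $\Omega(Z^i)$, so $\omega\le\zeta$. Substituting into the definition of $\zeta$ and using $14\theta\le\frac12$, we obtain
\[
\zeta\le7040\,b\epsilon/\beta+112\,\theta\le\eta/320.
\]
Next let $y^i=\clip z^i$ and $\ell=\ell^i(y^{-i})$. Take $z^*=\clip\ell$ and $p^*=|z^*-\ell|$. Since $\ell\in[-1,2]^V$, the signal $Z^*=(z^*,p^*)$ lies in the unit cube. By~\eqref{eq:l1} and~\eqref{eq:clip},
\[
c_i(Z^*,Z^{-i})\le\frac{\|z^*-\ell\|_1}{HC}+2\zeta,\qquad c_i(Z^i,Z^{-i})\ge\frac{\|y^i-\ell\|_1}{HC}-2\zeta.
\]
Because $y^i$ lies in the cube, $\|y^i-\ell\|_1=\|y^i-z^*\|_1+\|z^*-\ell\|_1$. So~\eqref{eq:dev} gives $\|y^i-z^*\|_1\le5\zeta HC\le\eta N/2$. For the two players, this reads
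\[
\|y^1-y^2\|_1\le\eta N/2,\qquad\|y^2-\clip(y^1+g(y^1))\|_1\le\eta N/2.
\]
By the triangle inequality and~\eqref{eq:vertex}, $y^1$ is an $\eta$-solution.
\end{proof}

\subsubsection{Proofs of the Three Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\theta=10^{-5}\eta$ and $w=16\cdot10^7\epsilon/\eta$, and take $A$ large in terms of $\eta$. Then $w\le w_\kappa(U)\le1$ and $1\le\ln(e/w)\le\Lambda$, so Lemma~\ref{lem:flat} applies and provides $\beta_0$. Put $b=\lfloor16\beta_0/w\rfloor$. We have
\[
1\le b\le1/\epsilon,\qquad b\ge8\beta_0/w,\qquad\epsilon\le10^{-7}\eta\beta_0/b.
\]
The lemma supplies a $\theta$-flat family of $J$ events, at a level at least $\beta_0$, whenever
\[
\ln J\le G:=2^{-11}\theta\kappa/(\Lambda^3b^2).
\]
For large $A$, the lower bound on $\kappa$ gives $G\ge40\ln n$ and $\kappa\ge\max\{16,b^2\}$.

Take $R=\lfloor\frac14\log_2n\rfloor$ and $C=\lfloor G/20\rfloor\le\kappa$. Then $H=16Rb^2\le n$, so $\ln(H^23^{9C})\le2\ln n+G/2\le G$. The number of actions needed is $16Cb^84^R\le\kappa^6\sqrt n\le n$. Finally, $Rb^2C\ge Rb^2G/40\ge\kappa\ln n/(A\Lambda^3)$ for large $A$. Apply Proposition~\ref{prop:red}, and duplicate actions to reach $n$.
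\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvar}]
Take $\eta$ from Hypothesis~\ref{hyp}. Given a polymatrix game with $N$ vertices, let $R$ be the least integer with $R^{1+s+2t}\ge N$. Put $C=R^s$ and $b=R^t$, and define $\theta,J,n$ as in Proposition~\ref{prop:red}. Let $\alpha=\theta\gamma_c/J$. Use $J$ samples of probability $\alpha$, and one further sample with the remaining probability. Each of the first $J$ samples has $\pi\ge\gamma_c$, and their union has $\pi\le\gamma_c+J\alpha$. So they are $\theta$-flat at level $\gamma_c$.

Apply Proposition~\ref{prop:red} with $\epsilon=10^{-7}\eta\gamma_c/b$. Then $\ln n=\Theta(R)$, both $\ln K$ and $\ln(1/\alpha)$ are $\Theta(R^s)$, and $1/\epsilon=\Theta(R^t)$. Hence $Q=\Theta(N)$. The construction time and $L$ are $2^{O(R^s)}\le2^{O(N^{s/(s+1)})}$. An algorithm with running time $2^{Q^{1-c}}\mathrm{poly}(L)$ would therefore contradict Hypothesis~\ref{hyp}.
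\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
\textbf{Part 1.} Let $Y=\E F-\kappa^{-1}\sum_tF_t$ and $S=\{k:Y_k>\kappa^{-1/4}\}$. Hoeffding's inequality gives $\E\,\PP(S)\le e^{-2\sqrt\kappa}$. By Markov's inequality, $\PP(S)\le e^{-\sqrt\kappa}$ except with probability $e^{-\sqrt\kappa}$. Since $\sigma(Y)\le\kappa^{-1/4}+\pi(S)$, every data set satisfies
\[
w_\kappa(U)\le\kappa^{-1/4}+\pi_\rho(e^{-\sqrt\kappa})+e^{-\sqrt\kappa}.
\]
The right side tends to zero and does not depend on the data. Theorem~\ref{thm:upper} thus gives a $\kappa$-uniform $(\epsilon/2)$-DRE with $\kappa=O_{\rho,\epsilon}(\ln\nu)$. For the algorithm, estimate the regret of every $\kappa$-uniform profile within $\epsilon/4$, and return a profile with the smallest estimate.

\textbf{Part 2.} For $\theta>0$, fix a rational $t_0\in(0,1)$ with $\pi_\rho(t_0)\le(1+\theta)\beta_\rho$. Take $J$ samples of probability $t_0/J$, and one sample of probability $1-t_0$. For every $J$, the first $J$ samples are $\theta$-flat at level $\beta_\rho$.

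For the support bound, let $\theta=1/100$, $J=K-1$ and $\kappa=\lfloor\log_2J\rfloor$. Let $F$ consist of independent fair bits on the first $J$ samples, and zero on the last. Then $\|Y\|_\infty\le\frac12$, and some coordinate of $Y$ equals $\frac12$ with probability at least $1-1/e$. By~\eqref{eq:flat},
\[
w_\kappa(U)\ge\beta_\rho\Big(\frac12-\frac1e-\frac\theta2\Big)\ge\frac{\beta_\rho}8.
\]
For large $K$, Lemma~\ref{lem:one} gives a game with $2\kappa$ actions in which every $\kappa$-sparse strategy has regret greater than $\beta_\rho/100$.

For the time bound, take $\eta$ from Hypothesis~\ref{hyp}, $\theta=10^{-5}\eta$ and $\epsilon\le10^{-7}\eta\beta_\rho$. Suppose an algorithm runs in time $2^{O(\ln^sn)}\mathrm{poly}(L)$ for some integer $s\ge1$. Apply Proposition~\ref{prop:red} with $R=\lceil N^{1/(s+1)}\rceil$, $b=1$ and $C=R^s$. The construction uses only the constant $t_0$ and never evaluates $\rho$. We obtain an $\eta$-solution in time $2^{O(R^s)}=2^{O(N^{s/(s+1)})}$, contradicting Hypothesis~\ref{hyp}.
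\end{proof}

\end{document}
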